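\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\PL}{\mathit{PL}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lang}{\mathcal{L}^{subj}}
\newcommand{\QPL}{\mathcal{P}^{QPL}_{subj}}
\newcommand{\Cold}{\mathbf{C}^{subj}}
\newcommand{\Cnew}{\mathbf{C}^{+}}
\newcommand{\false}{\mathit{false}}
\newcommand{\true}{\mathit{true}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\ext}[1]{[\![#1]\!]}

\title{A Short Completeness Proof for First-Order Subjective\\
Conditional Logic, with One Axiom Corrected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Friedman, Halpern, and Koller's \emph{First-Order
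Conditional Logic Revisited} says that their system $\Cold$ axiomatizes
subjective conditionals over qualitative plausibility structures. We show
that the theorem is false as stated: the system cannot prove that a domain
with one element necessarily has one element. The defect is repaired by
letting axiom C5, which says that conditionals do not depend on the world,
apply to every formula built from conditionals and equalities between
variables. We give a short, self-contained proof that the corrected system
is sound and complete, for the full original language and the original class
of structures. All the worlds of the model come from a single Henkin
construction that uses only classical reasoning.
\end{abstract}

\section{Introduction}

A conditional $\varphi\to\psi$ expresses a default: where $\varphi$ holds,
$\psi$ typically holds too. Friedman, Halpern, and Koller [1998], henceforth
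FHK, study such conditionals in a first-order language, and interpret them
by comparing the \emph{plausibility} of sets of worlds. Their semantics
allows an agent to expect each person to lose a lottery while expecting
someone to win it. Their main result, Theorem~4.1, asserts that this
semantics is axiomatized by a system $\Cold$ that combines the properties of
Kraus, Lehmann, and Magidor [1990] with familiar axioms of first-order modal
logic.\footnote{Theorem numbers refer to the arXiv version. Halpern [2008]
restates the axioms of the journal version, with the same C5.}

Our goal is a simpler proof of this result. It turns out that the statement
must be corrected first. Write $N\varphi$ for $\neg\varphi\to\false$, and
consider
\begin{equation}\label{one}
\forall x\forall y\,(x=y)\ \imp\ N\,\forall x\forall y\,(x=y).
\end{equation}
The worlds of a structure share one domain, so (\ref{one}) is valid. A
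two-world countermodel shows that $\Cold$ does not prove it. Thus we do not
prove the theorem as printed, since it is false. FHK have the axiom
$\rho\imp N\rho$ when $\rho$ is a conditional, an equality between
variables, or the negation of either. It is also needed for quantified
combinations of these formulas, which we call \emph{rigid}. With this one
change, we prove the theorem without restricting the language or the
structures: equality, nonrigid function symbols, and arbitrary nesting of
quantifiers and conditionals are all allowed.

What makes completeness difficult? The axioms speak of formulas, while a
plausibility measure is defined on sets of worlds. We therefore need enough
worlds, all over one domain, to separate any two formulas that the
conditionals treat differently. FHK construct one maximal consistent set and
then collect the others that match it. We instead construct all the worlds
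together, keeping just one invariant: \emph{their rigid consequences are
jointly consistent}. A formula that ends up in every world then follows from
a rigid formula, and one application of the corrected axiom takes us from
formulas to sets.

Section~\ref{sec:logic} recalls the language and its semantics.
Section~\ref{sec:ax} presents the axioms, the counterexample, and the
completeness theorem. Section~\ref{sec:other} compares the proof with
earlier ones and identifies the ideas it borrows, and
Section~\ref{sec:disc} considers the effect of the correction. Full proofs
are in the appendix.

\section{First-order subjective conditional logic}\label{sec:logic}

The definitions in this section are those of FHK. Let $\F$ be an algebra of
subsets of a set $W$. A \emph{qualitative plausibility measure} is a map
$\Pl$ from $\F$ to a partially ordered set, with least element
$\bot=\Pl(\emptyset)$ and greatest element $\top=\Pl(W)$ (possibly equal),
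such that:
\begin{itemize}
\item[A1.] $A\subseteq B$ implies $\Pl(A)\le\Pl(B)$.
\item[A2.] For pairwise disjoint $A,B,C$, the inequalities
$\Pl(A\cup B)>\Pl(C)$ and $\Pl(A\cup C)>\Pl(B)$ imply
$\Pl(A)>\Pl(B\cup C)$.
\item[A3.] $\Pl(A)=\Pl(B)=\bot$ implies $\Pl(A\cup B)=\bot$.
\end{itemize}
Write $A\nm_{\Pl}B$ if $\Pl(A)=\bot$ or $\Pl(A\cap B)>\Pl(A-B)$. The
relations of this form are described by the KLM properties, stated for sets.
This fact is in essence due to Friedman and Halpern [2001]; we prove it in
the appendix so that nothing is imported.

\begin{proposition}\label{rep}
A binary relation $\nm$ on $\F$ equals $\nm_{\Pl}$ for some qualitative
plausibility measure $\Pl$ on $\F$ iff the following hold for all
$A,B,C,E\in\F$.
\begin{itemize}
\item[\rm P1.] If $A\subseteq B$, then $A\nm B$.
\item[\rm P2.] If $A\nm B$, $A\nm C$, and $B\cap C\subseteq E$, then
$A\nm E$.
\item[\rm P3.] If $A\nm C$ and $B\nm C$, then $A\cup B\nm C$.
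\item[\rm P4.] If $A\nm B$ and $A\nm C$, then $A\cap B\nm C$.
\end{itemize}
\end{proposition}

Fix a vocabulary $\Phi$ of predicate and function symbols. The language
$\Lang$ extends first-order logic with equality by the binary connective
$\to$. We use $\imp$ for material implication and regard $\false$ as a
propositional constant.

A \emph{qualitative plausibility structure} $\PL=(\Dom,W,\F,\Pl,\pi)$
consists of a nonempty domain, a set of worlds, a qualitative plausibility
measure on an algebra $\F$ of sets of worlds, and, for each world $w$, an
interpretation $\pi(w)$ of $\Phi$ over $\Dom$. Given a valuation $v$ of the
variables in $\Dom$, let
$\ext{\varphi}_v=\{w:(\PL,w,v)\models\varphi\}$. Atomic formulas,
truth-functional connectives, and quantifiers have their classical meaning
at each world, and
\[
(\PL,w,v)\models\varphi\to\psi\quad\mbox{iff}\quad
\ext{\varphi}_v\nm_{\Pl}\ext{\psi}_v .
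\]
All the sets $\ext{\varphi}_v$ must belong to $\F$. The class of these
structures is $\QPL$. A formula is \emph{valid} if it holds in all of them,
at every world and under every valuation.

\section{Axiomatizing first-order subjective conditional logic}
\label{sec:ax}

FHK's system $\Cold$ has the following axioms and rules.\footnote{FHK admit
all generalizations of their axioms and rules. Like Halpern [2008], we list
Gen as a rule instead, which yields the same theorems.}
\begin{itemize}\itemsep0pt
\item[C0.] Every instance of a propositional tautology
\item[C1.] $\varphi\to\varphi$
\item[C2.] $((\varphi\to\psi)\land(\varphi\to\chi))\imp
(\varphi\to(\psi\land\chi))$
\item[C3.] $((\varphi\to\chi)\land(\psi\to\chi))\imp
((\varphi\lor\psi)\to\chi)$
\item[C4.] $((\varphi\to\psi)\land(\varphi\to\chi))\imp
((\varphi\land\psi)\to\chi)$
\item[C5.] $[(\varphi\to\psi)\imp N(\varphi\to\psi)]\land
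[\neg(\varphi\to\psi)\imp N\neg(\varphi\to\psi)]$
\item[F1.] $\forall x\varphi\imp\varphi[x/t]$, provided that no variable of
$t$ is captured, and that $t$ is a variable if $\to$ occurs in $\varphi$
\item[F2.] $\forall x(\varphi\imp\psi)\imp
(\forall x\varphi\imp\forall x\psi)$
\item[F3.] $\varphi\imp\forall x\varphi$, for $x$ not free in $\varphi$
\item[F4.] $x=x$
\item[F5.] $x=y\imp(\varphi\imp\varphi')$, where $\varphi$ contains neither
quantifiers nor $\to$, and $\varphi'$ results from changing some occurrences
of $x$ to $y$
\item[F6.] $x=y\imp N(x=y)$
\item[F7.] $x\ne y\imp N(x\ne y)$
\item[MP.] From $\varphi$ and $\varphi\imp\psi$ infer $\psi$
\item[Gen.] From $\varphi$ infer $\forall x\varphi$
\item[R1.] From $\varphi\Leftrightarrow\varphi'$ infer
$(\varphi\to\psi)\Leftrightarrow(\varphi'\to\psi)$
\item[R2.] From $\psi\imp\psi'$ infer
$(\varphi\to\psi)\imp(\varphi\to\psi')$.
\end{itemize}

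Call a formula \emph{rigid} if it is built by truth-functional connectives
and quantifiers from $\false$, equalities between variables, and
conditionals $\varphi\to\psi$ (with $\varphi$ and $\psi$ arbitrary).
Consider the scheme
\begin{itemize}
\item[C5$^+$.] $\rho\imp N\rho$, for rigid $\rho$.
\end{itemize}
This scheme is valid. Indeed, by induction on $\rho$, the set
$\ext{\rho}_v$ is either $\emptyset$ or $W$. So if $\rho$ holds at a world,
then $\ext{\neg\rho}_v=\emptyset$ and $N\rho$ holds. Axioms C5, F6, and F7
are special cases of C5$^+$, but they do not imply all of it.

\begin{proposition}\label{incomplete}
The valid sentence {\rm(\ref{one})} is not provable in $\Cold$. If $\Phi$
has a unary predicate $P$, the same is true of the equality-free sentence
$\forall x NP(x)\imp N\forall x NP(x)$.
\end{proposition}

The reason is that the axioms remain sound when the domain grows from the
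actual world to the plausible ones; the appendix gives the countermodel.

Let $\Cnew$ be $\Cold$ with C5, F6, and F7 replaced by C5$^+$. Any complete
system must prove C5$^+$. Nothing further is needed:

\begin{theorem}\label{main}
For every vocabulary $\Phi$, a formula of $\Lang$ is provable in $\Cnew$ iff
it is valid in $\QPL$.
\end{theorem}

The proof, given in the appendix, constructs the worlds, reads a relation
satisfying P1--P4 off the conditionals that they contain, and applies
Proposition~\ref{rep}.

\section{Other approaches to completeness}\label{sec:other}

The only earlier completeness argument that we know for this logic is FHK's,
on which Halpern [2008] also relies. It has five ingredients before the
truth lemma: a consistency lemma for witness axioms with new constants; a
second consistency argument that permits instantiation by those constants;
an extension to a maximal consistent set; a lemma that carries conditionals
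and equalities between worlds by means of $N$; and an appeal to the
propositional completeness proof of Friedman and Halpern [2001] for the
existence and properties of $\Pl$. In our proof, the first and third are one
construction. The second disappears because our witnesses are variables, to
which F1 already applies. The fourth disappears because our worlds agree on
rigid formulas by construction. The fifth is replaced by direct arguments.

It is the fifth step that fails in FHK's proof. Let $\sigma$ be
$\forall x\forall y(x=y)$, and start their construction from the
$\Cold$-consistent sentence $\sigma\land\neg N\sigma$. All the new constants
are then equal in every world, so every world contains $\sigma$. Hence
$\neg\sigma$ and $\false$ define the same set of worlds. But the initial
world contains $\false\to\false$ and omits $\neg\sigma\to\false$, so $\Pl$
is not well defined. Lemma~\ref{worlds}(c) below, together with C5$^+$,
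supplies what is missing.

Several of our tools are borrowed. The term model is Henkin's [1949], with
variables as individuals as in [Rasiowa and Sikorski 1950]. Building a
sequence of worlds simultaneously is familiar from quantified S5; see Gallin
[1975]. That method uses the Barcan formula, which is not valid here. Our
invariant is instead a version, for many theories, of the inseparability
condition in Henkin-style proofs of Craig's interpolation theorem [Henkin
1963; Chang and Keisler 1990]. The ordering used to prove
Proposition~\ref{rep} is Friedman and Halpern's. Growing domains are the
standard way to refute the Barcan formula [Kripke 1963].

The scheme C5$^+$ resembles Prior's formulation of S5 by means of fully
modalized formulas (see [Hughes and Cresswell 1968]). Closer to our setting,
Halpern [2008] uses a special rule for pure equality formulas to express the
common domain in a fragment of the language, although for the full language
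he keeps FHK's axioms. We know of no earlier statement of
Proposition~\ref{incomplete}.

Finally, Kocurek, Walsh, and Weiss [2026a, 2026b] study the passage from
formulas to sets of worlds for Stalnaker's conditional. When selection
functions are defined on all sets of worlds, they show that the standard
quantified system is incomplete, and indeed that the valid formulas have no
recursive axiomatization. We do not use their results.

\section{Discussion}\label{sec:disc}

The correction leaves the semantics alone, so FHK's model of the lottery is
unaffected. Nor does C5$^+$ introduce the Barcan formula
$\forall xN\varphi\imp N\forall x\varphi$. To see this, take
$\Dom=W=\mathbb{N}$, let $P$ hold of everything except $n$ at world $n$, and
give finite sets plausibility $\bot$ and infinite sets plausibility
$\top>\bot$. This structure is qualitative, and satisfies $\forall xNP(x)$
but not $N\forall xP(x)$.

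The countermodel for Proposition~\ref{incomplete} also satisfies FHK's axiom
C7, namely $\neg(\true\to\false)$. Since (\ref{one}) is valid in
$\epsilon$-semantics, their Theorem~5.2, which asserts that $\Cold+{}$C7 is
complete for that semantics, needs correction as well. We make no claims
about their statistical logic.

\appendix
\section{Proofs}

\noindent\textbf{Proposition~\ref{rep}.} \emph{A relation on $\F$ has the
form $\nm_{\Pl}$ for a qualitative $\Pl$ iff it satisfies {\rm P1--P4}.}

\begin{proof}
Let $\Pl$ be qualitative. P1 is immediate. P2 and P4 follow from A1 if
$\Pl(A)=\bot$. Otherwise, partition $A$ into $X=A\cap B\cap C$,
$Y=(A\cap B)-C$, and $Z=A-B$. The hypotheses give $\Pl(X\cup Y)>\Pl(Z)$ and
\[
\Pl(X\cup Z)\ge\Pl(A\cap C)>\Pl(A-C)\ge\Pl(Y).
\]
By A2, $\Pl(X)>\Pl(Y\cup Z)$, and both conclusions follow by A1.

P3 follows from A3 if $\Pl(A)=\Pl(B)=\bot$. Otherwise, say $\Pl(A)\ne\bot$,
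and partition $A\cup B$ into $X=(A\cup B)\cap C$, $Y=A-C$, and
$Z=B-(A\cup C)$. Then $\Pl(X)>\Pl(Y)$. Also $\Pl(X)>\Pl(Z)$, since either
$\Pl(Z)=\bot$ or $\Pl(B\cap C)>\Pl(B-C)$. By A1 and A2,
$\Pl(X)>\Pl(Y\cup Z)$, as required.

Conversely, assume P1--P4. Note that P2, with $B=C$, allows us to enlarge
the right side of $\nm$. Define $A\preceq B$ iff $A\cup B\nm B$. By P1,
$\preceq$ extends inclusion. For transitivity, suppose that
$A\preceq B\preceq C$, and let $U=A\cup B\cup C$. Both $A\cup B$ and
$U-(A\cup B)$ bear $\nm$ to $U-(A-B)$, by P2 and P1 respectively. So
$U\nm U-(A-B)$ by P3. Likewise $U\nm U-(B-C)$. The intersection of these two
right sides lies in $C$, so P2 gives $U\nm A\cup C$ and $U\nm C$. By P4,
$A\preceq C$.

Let $\Pl(A)$ be the equivalence class of $A$ under the preorder $\preceq$,
with the induced partial order. Then A1 holds. Moreover, $\Pl(A)=\bot$ iff
$A\nm\emptyset$, so P3 gives A3. For disjoint $A$ and $B$ we have
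\begin{equation}\label{strict}
\Pl(A)>\Pl(B)\quad\mbox{iff}\quad
A\cup B\nm A\ \mbox{ and not }\ A\cup B\nm\emptyset,
\end{equation}
because, given $A\cup B\nm A$, P2 makes $A\cup B\nm B$ equivalent to
$A\cup B\nm\emptyset$. With $U=A\cup B\cup C$, the hypotheses of A2 thus say
that $U\nm A\cup B$, $U\nm A\cup C$, and not $U\nm\emptyset$. P2 gives
$U\nm A$, and (\ref{strict}) gives the conclusion of A2. Finally, by
(\ref{strict}), $A\nm_{\Pl}B$ iff $A\nm\emptyset$ or $A\nm A\cap B$. By P1
and P2, this is equivalent to $A\nm B$.
\end{proof}

\bigskip
\noindent\textbf{Proposition~\ref{incomplete}.} \emph{$\Cold$ does not prove
$\rho\imp N\rho$ when $\rho$ is $\forall x\forall y(x=y)$ or
$\forall xNP(x)$.}

\begin{proof}
We use an auxiliary semantics with two worlds $u_0$ and $u_1$, whose domains
are $D_0=\{0\}$ and $D_1=\{0,1\}$. In both, every function is constantly
$0$, and every predicate in $\Phi$ holds just of the all-zero tuple.
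Equality is identity. At $u_i$, valuations take values in $D_i$ and
quantifiers range over $D_i$. At either world, declare $\varphi\to\psi$ true
under $v$ iff $\varphi\imp\psi$ is true at $u_1$ under $v$. This makes sense
because $D_0\subseteq D_1$. In particular, $N\varphi$ says that $\varphi$ is
true at $u_1$.

Call a formula \emph{good} if it is true at each $u_i$ under all valuations
in $D_i$. The axioms C0 and F1--F5 are good for the classical reasons: truth
depends only on the free variables, and the substitution lemma for variables
passes through the clause for $\to$. The axioms C1--C4 reduce to tautologies
at $u_1$. The axioms C5, F6, and F7 are good because, under a valuation in
$D_0$, a conditional or an equality of variables has the same value at both
worlds. MP and Gen preserve goodness. So do R1 and R2, since a good premise
holds at $u_1$ under every valuation.

Thus every theorem of $\Cold$ is good. But each of the two sentences $\rho$
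is true at $u_0$ and false at $u_1$, so $\rho\imp N\rho$ is false at $u_0$.
\end{proof}

\bigskip
\noindent\textbf{Theorem~\ref{main}.} \emph{A formula of $\Lang$ is provable
in $\Cnew$ iff it is valid in $\QPL$.}

\medskip
\noindent\emph{Proof.}
For soundness, P1--P4 give C1--C4 and R2. Rule R1 is immediate, and C5$^+$
was checked in Section~\ref{sec:ax}. The remaining axioms and rules are
sound as in first-order logic, since only variables, whose values do not
depend on the world, are substituted into conditionals.

For completeness, $\vdash$ denotes provability in $\Cnew$. We write
$\Delta\vdash\psi$ if $\vdash\delta\imp\psi$ for some finite conjunction
$\delta$ of members of $\Delta$, and call $\Delta$ \emph{consistent} if
$\Delta\nvdash\false$. If a formula is unprovable, then by F1 the negation
of its universal closure is consistent. So it is enough to satisfy a given
consistent sentence $\varphi$. We may assume that $\Phi$ consists of the
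symbols in $\varphi$.\footnote{To restore the other symbols, interpret them
at every world as empty predicates and as functions with one fixed value
$d$. No new sets $\ext{\psi}_v$ arise: replace atoms with a restored
predicate by $\false$, and terms headed by a restored function symbol by a
fresh variable with value $d$.}

Add a countably infinite set of new variables, called \emph{parameters}. The
sentence $\varphi$ stays consistent, since the parameters in a derivation
can be renamed to unused original variables. We use two classical facts,
which follow from Gen and F1--F3:
\begin{itemize}\itemsep0pt
\item if $\Delta\vdash\psi$ and $a$ is not free in $\Delta$, then
$\Delta\vdash\forall a\psi$;
\item if $a$ does not occur in $\forall x\theta$, then
$\vdash\forall a\,\theta[x/a]\imp\forall x\theta$.
\end{itemize}
A \emph{Henkin set} is a consistent set that contains $\psi$ or $\neg\psi$
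for each formula $\psi$, and that contains $\neg\theta[x/a]$ for some
parameter $a$ whenever it omits $\forall x\theta$. Such a set is closed
under $\vdash$. We construct in turn the worlds, the plausibility measure,
and the interpretation.

\paragraph{Step 1: The worlds.}

\begin{lemma}\label{worlds}
There are Henkin sets $w_0,w_1,\ldots$ such that
\begin{itemize}\itemsep0pt
\item[\rm(a)] $\varphi\in w_0$;
\item[\rm(b)] all the $w_i$ contain the same rigid formulas;
\item[\rm(c)] if $\psi$ belongs to every $w_i$, then $\vdash\rho\imp\psi$
for some rigid $\rho\in w_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R(\Delta)$ be the set of rigid $\rho$ with $\Delta\vdash\rho$. Call a
sequence $\Gamma_0,\Gamma_1,\ldots$ of sets of formulas \emph{coherent} if
$\bigcup_jR(\Gamma_j)$ is consistent. Put
$\Sigma_i=\bigcup_{j\ne i}R(\Gamma_j)$. For any one index $i$,
\begin{equation}\label{local}
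\mbox{the sequence is coherent iff $\Gamma_i\cup\Sigma_i$ is consistent.}
\end{equation}
Indeed, $\Gamma_i\cup\Sigma_i$ proves every member of
$\bigcup_jR(\Gamma_j)$. Conversely, if it is inconsistent, then
$\Gamma_i\vdash\neg\sigma$ for some conjunction $\sigma$ of members of
$\Sigma_i$. Since $\neg\sigma$ is rigid, it lies in $R(\Gamma_i)$, and
coherence fails.

Begin with $\Gamma_0=\{\varphi\}$ and all other sets empty. This is coherent
by (\ref{local}), since $\Sigma_0$ consists of theorems. To \emph{settle
$\psi$ at $i$}, do the following.
\begin{quote}
If $\Gamma_i\cup\Sigma_i\nvdash\neg\psi$, add $\psi$ to $\Gamma_i$.
Otherwise add $\neg\psi$; in this case, if $\psi$ is $\forall x\theta$, also
add $\neg\theta[x/a]$, for a parameter $a$ that occurs neither in $\psi$ nor
in any $\Gamma_j$.
\end{quote}
This preserves coherence. Since $\Sigma_i$ does not change, by (\ref{local})
only the addition of $\neg\theta[x/a]$ needs checking. If it caused an
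inconsistency, then before the step we would have
\[
\Gamma_i\vdash(\sigma_1\land\dots\land\sigma_k)\imp\theta[x/a]
\]
for some $\sigma_1,\ldots,\sigma_k\in\Sigma_i$. Generalizing on $a$ gives
\[
\Gamma_i\vdash(\forall a\sigma_1\land\dots\land\forall a\sigma_k)
\imp\forall x\theta .
\]
Each $\forall a\sigma_m$ is again in $\Sigma_i$, because it is rigid and $a$
occurs in no $\Gamma_j$. So $\Gamma_i\cup\Sigma_i$ proved $\psi$ as well as
$\neg\psi$, contrary to coherence.

Enumerate the formulas as $\psi_1,\psi_2,\ldots$. In round $n=1,2,\ldots$,
first settle $\psi_n$ at $n$, and then settle each of
$\psi_1,\ldots,\psi_n$ at each of $0,\ldots,n$. Only finitely many formulas
have been added at any time, so a fresh parameter is always available. Let
$w_i$ be the union of the successive values of $\Gamma_i$. The sequence
$w_0,w_1,\ldots$ is coherent, since an inconsistency would appear at a
finite stage. Hence each $w_i$ is consistent, and so is a Henkin set.
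Part~(a) is clear. Part~(b) holds because coherence forbids $\rho\in w_i$
and $\neg\rho\in w_j$ for rigid $\rho$.

For (c), choose $n$ with $\psi_n=\neg\psi$. Since $\psi\in w_n$, the formula
$\psi_n$ was rejected at the start of round $n$. At that time $\Gamma_n$ was
empty, so $\Sigma_n\vdash\psi$. Every member of $\Sigma_n$ is rigid and lies
in some $w_j$, hence in $w_0$. A finite conjunction of them is the required
$\rho$.
\end{proof}

\paragraph{Step 2: The plausibility measure.}
Let $W=\{w_0,w_1,\ldots\}$ and $[\alpha]=\{w\in W:\alpha\in w\}$. The sets
$[\alpha]$ form an algebra $\F$, whose operations correspond to the
truth-functional connectives.

\begin{lemma}\label{sets}
The condition ``$[\alpha]\nm[\beta]$ iff $(\alpha\to\beta)\in w_0$'' gives a
well-defined relation on $\F$, and this relation satisfies {\rm P1--P4}.
\end{lemma}

\begin{proof}
Every conditional derived in this proof is asserted to be in $w_0$. We first
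show that
\begin{equation}\label{incl}
[\alpha]\subseteq[\beta]\quad\mbox{implies}\quad(\alpha\to\beta)\in w_0 .
\end{equation}
By Lemma~\ref{worlds}(c), $\vdash\rho\imp(\alpha\imp\beta)$ for some rigid
$\rho\in w_0$. By C5$^+$ we have $\neg\rho\to\false$. Then R2 gives
$\neg\rho\to\alpha$ and $\neg\rho\to\beta$, so C4 gives
$(\neg\rho\land\alpha)\to\beta$. We also have $(\rho\land\alpha)\to\beta$,
by C1 and R2. Now C3 and R1 give $\alpha\to\beta$.

Next suppose that $(\alpha\to\beta)\in w_0$. If $[\beta]\subseteq[\beta']$,
then (\ref{incl}) gives $\alpha\to(\beta\imp\beta')$, so $\alpha\to\beta'$
follows by C2 and R2. If $[\alpha]=[\alpha']$, then (\ref{incl}) gives
$\alpha\to\alpha'$ and $(\neg\alpha\land\alpha')\to\beta$. The first of
these yields $(\alpha\land\alpha')\to\beta$ by C4, so $\alpha'\to\beta$
follows by C3 and R1.

Thus $\nm$ is well defined, and its right side can be enlarged. The latter
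fact and C2 give P2. Finally, P1 is (\ref{incl}), P3 is C3, and P4 is C4.
\end{proof}

By Proposition~\ref{rep}, there is a qualitative $\Pl$ on $\F$ such that
$\nm_{\Pl}$ is $\nm$.

\paragraph{Step 3: The interpretation.}
This is the usual term model. On $\to$-free formulas, our system includes
the ordinary calculus for first-order logic with equality [Enderton 1972].
So $(a=b)\in w$ defines an equivalence relation on the parameters, and by
Lemma~\ref{worlds}(b) it is the same relation for all $w\in W$. Let $\Dom$
be the set of its classes $\bar a$. Define $\pi(w)$ by
\begin{align*}
(\bar a_1,\ldots,\bar a_k)\in\pi(w)(P)
&\quad\mbox{iff}\quad P(a_1,\ldots,a_k)\in w,\\
\pi(w)(f)(\bar a_1,\ldots,\bar a_k)=\bar b
&\quad\mbox{iff}\quad (f(a_1,\ldots,a_k)=b)\in w.
\end{align*}
The equality laws show that these clauses are independent of
representatives, and that $\bar b$ is unique. It exists because the Henkin
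set $w$ omits the refutable formula $\forall x\,(f(a_1,\ldots,a_k)\ne x)$.
Let $\PL=(\Dom,W,\F,\Pl,\pi)$.

For a map $s$ from the original variables to the parameters, put
$v_s(x)=\overline{s(x)}$. Every valuation has this form. Let $\psi^s$ be the
result of replacing each free variable $x$ of $\psi$ by $s(x)$, and
similarly for terms. We claim that, for every parameter-free formula $\psi$,
every $s$, and every $w\in W$,
\begin{equation}\label{truth}
(\PL,w,v_s)\models\psi\quad\mbox{iff}\quad\psi^s\in w .
\end{equation}
The proof is by induction on $\psi$. It shows along the way that
$\ext{\psi}_{v_s}=[\psi^s]\in\F$, as the definition of a structure
requires.

By induction on terms and the equality laws, $t$ has value $\bar b$ at $w$
under $v_s$ iff $(t^s=b)\in w$. This gives the atomic case. The
truth-functional cases are immediate.

Suppose that $\psi$ is $\forall x\theta$. By F1 and the Henkin property,
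$\psi^s\in w$ iff $\theta^{s[x\mapsto a]}\in w$ for every parameter $a$.
(There is no capture, since $\theta$ quantifies no parameter.) By the
induction hypothesis, this says that $(\PL,w,v_s)\models\forall x\theta$.

Suppose that $\psi$ is $\alpha\to\beta$. By the induction hypothesis and the
choice of $\Pl$, it holds under $v_s$ iff $[\alpha^s]\nm[\beta^s]$, that is,
iff $\psi^s\in w_0$. Since $\psi^s$ is rigid, this is equivalent to
$\psi^s\in w$.

This proves (\ref{truth}). So $\PL\in\QPL$, and the sentence $\varphi$ is
true at $w_0$. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Chang, C. C. and H. J. Keisler (1990). \emph{Model Theory} (third
ed.). North-Holland.
\item Enderton, H. B. (1972). \emph{A Mathematical Introduction to Logic}.
Academic Press.
\item Friedman, N. and J. Y. Halpern (2001). Plausibility measures and
default reasoning. \emph{Journal of the ACM} 48(4).
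\item Friedman, N., J. Y. Halpern, and D. Koller (1998). First-order
conditional logic revisited. arXiv:cs/9808005. Journal version: First-order
conditional logic for default reasoning revisited, \emph{ACM Transactions on
Computational Logic} 1(2), 2000.
\item Gallin, D. (1975). \emph{Intensional and Higher-Order Modal Logic}.
North-Holland.
\item Halpern, J. Y. (2008). From qualitative to quantitative proofs of
security properties using first-order conditional logic. arXiv:0804.2155.
\item Henkin, L. (1949). The completeness of the first-order functional
calculus. \emph{Journal of Symbolic Logic} 14.
\item Henkin, L. (1963). An extension of the Craig--Lyndon interpolation
theorem. \emph{Journal of Symbolic Logic} 28.
\item Hughes, G. E. and M. J. Cresswell (1968). \emph{An Introduction to
Modal Logic}. Methuen.
\item Kocurek, A. W., J. Walsh, and Y. Weiss (2026a). Incompleteness in
quantified conditional logic. arXiv:2602.04073.
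\item Kocurek, A. W., J. Walsh, and Y. Weiss (2026b). Stalnaker's logical
problem of conditionals is unsolvable. arXiv:2608.07387.
\item Kraus, S., D. Lehmann, and M. Magidor (1990). Nonmonotonic reasoning,
preferential models and cumulative logics. \emph{Artificial Intelligence}
44.
\item Kripke, S. (1963). Semantical considerations on modal logic.
\emph{Acta Philosophica Fennica} 16.
\item Rasiowa, H. and R. Sikorski (1950). A proof of the completeness
theorem of G\"odel. \emph{Fundamenta Mathematicae} 37.
\end{list}

\end{document}
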